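# Grading Randomized Exams Without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized exam, each of $n$ students answers $d$ random questions from a bank of $m$. Chen, Hartline and Zoeter proposed grading such exams by maximum likelihood in the Bradley-Terry-Luce model. This paper asks what those grades mean when the students do not follow the model. After one necessary change, which matters only when the likelihood has no finite maximizer, the rule has mean squared error $O(1/d+m/(nd))$ for every table of success probabilities, and this rate is tight. When $d\to\infty$ and $m/n\to0$, we determine its error and its ex-post bias to first order, uniformly over all tables. The rule is then minimax with the exact constant. On any one table, its leading error term is at most twice that of simple averaging, and the ratio can approach $5/4$. Its ex-post bias, however, can exceed that of simple averaging by an arbitrary factor. A rule that averages within difficulty bands is at least as good as both, to first order.

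## 1 Introduction

When students receive different random questions, some receive harder exams than others. Simple averaging ignores the difference. Chen, Hartline and Zoeter (2023) correct for it by fitting the Bradley-Terry-Luce (BTL, or Rasch) model, in which student $i$ solves question $j$ with probability $f(a_i-b_j)$, where $f(x)=1/(1+e^{-x})$. A student's grade is her predicted score on the whole bank.

An instructor has little reason to believe this model. Students guess, skip topics and disagree about what is hard. Chen et al. prove consistency when the model holds and the merits $a_i,b_j$ lie in a narrow range. Yet their rule also beats simple averaging when they subsample a real answer sheet, a setting that their theorems do not cover.

This paper determines how the rule behaves on an arbitrary answer sheet. Its accuracy turns out to need no model, while its advantage in fairness does.

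**Results.** Let $p$ be any $n\times m$ table of success probabilities. Let $r$ replace each row of $p$ by its mean, and let $q$ be the BTL table with the same row and column means as $p$. Errors and biases are squared and averaged over students.

For all $n,m,d$ and $p$, the likelihood rule has ex-post error $O(1/d+m/(nd))$ (Theorem 7). No connectivity condition, logarithmic factor or bound on the merits is involved, and the rate is tight (Theorem 17).

Our main result is an expansion of the grades (Theorem 10). If $d\to\infty$ and $m/n\to0$, it gives, uniformly in $p$,
$$
\text{ex-post bias}=\frac{\kappa\|p-q\|_2^2+o(1)}{d},\qquad
\text{ex-post error}=\frac{\sigma^2+\kappa\|p-q\|_2^2+o(1)}{d}.
$$
Here $\sigma^2$ is the mean of $p_{ij}(1-p_{ij})$ and $\kappa=(m-d)/(m-1)$. Simple averaging obeys the same formulas with $r$ in place of $q$. We compare the two through the matrix inequality (Theorem 13)
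$$
\sigma^2+\|p-q\|_2^2\le\min\left\{\tfrac14,\ 2\left(\sigma^2+\|p-r\|_2^2\right)\right\}.
$$
Thus the worst-case error is $(1+o(1))/(4d)$, which no rule can improve. The factor 2 cannot be lowered below $5/4$, and no finite factor works for the bias (Theorem 16).

We also analyze a band rule (Theorem 15). To first order, it is no worse than simple averaging for any individual student. Once $d$ and $nd/m$ grow, it matches or improves the formulas above, and it has bias $o(1/d)$ whenever the students agree on the order of difficulty.

**Illustrative Example.** Suppose the bank has equally many easy, medium and hard questions. Half of the class solves exactly the easy ones, and the other half solves exactly the easy and medium ones. Draw an arrow from a student to each assigned question she solves, and to her from each one she misses.

A strong student reaches her own medium questions, then the weak students who missed them, and then many easy questions. She is reached only by her own few hard questions. The original algorithm predicts 1 on the questions she reaches and 0 on those that reach her. It fills the remaining, "incomparable" entries with the average of these predictions. On a large bank her grade is therefore close to 1, although she knows two thirds of the bank (Theorem 18).

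Our change is to fill the incomparable entries with 0 or 1 according to any topological order. The predictions for all students are then monotone along one common order of the questions, and this property drives our proofs.

**Related Work.** Chen et al. (2023) follow the consistency analysis of Han et al. (2020). Sharper results for the Rasch model are due to Chen, Li, Ouyang and Xu (2023) and Yang and Ma (2024). Yang and Ma (2026) and Han, Luo and Xu (2026) treat general comparison graphs. These works bound the error of every merit, but they assume the model and depend on the range of the merits. Bong and Rinaldo (2022) weaken the range assumption within the model. We bound errors of grades, averaged over students, and need neither assumption.

The closest idea comes from survey sampling. For a fixed, finite-dimensional model, the likelihood equations can make a prediction estimator consistent even when the model is false (Firth and Bennett, 1998). Such estimators behave like difference estimators (Särndal et al., 1992). It is also known that nonlinear adjustment can lose to the sample mean (Cohen and Fogarty, 2024). In our setting, $n+m$ parameters are fitted to the same sparse data and may be infinite. We know of no earlier expansion that is uniform over tables, and no earlier version of the factor-2 bound. The band rule is classical post-stratification with estimated strata (see Breidt and Opsomer, 2008). Our contribution there is the comparison with likelihood grading.

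The table $q$ is the maximum entropy matrix of Barvinok (2010). Lyu and Mukherjee (2024) study its stability for "tame" margins, which keep its entries away from 0 and 1. Lemma 6 is dimension-free and needs no tameness. It uses level sets of merit differences, as in Han et al. (2020).

The same estimation problem arises in the evaluation of language models. There, Helm et al. (2026) report experiments in which item response scoring loses to the sample mean.

## 2 Model

There are $n$ students and $m\ge2$ questions. The task assignment graph $G$ gives each student $i$ an independent, uniformly random set $S_i$ of $d$ questions.

For $x\in\mathbb R^m$, write $Px$ for its mean, $P_ix$ for its mean over $S_i$, and $\nu_i=P_i-P$. Sets are identified with their indicators. Angle brackets $\langle\cdot\rangle$ denote the average over students. Norms are normalized: $\|x\|_1=P|x|$ and $\|x\|_2^2=Px^2$, and for tables we also average over rows. The letters $C,c>0$ denote absolute constants that may change from line to line.

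**Definition 1 (Table and Benchmark).** A *table* is any $p\in[0,1]^{n\times m}$. The answers $w_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ are independent of each other and of $G$. The *margins* of $p$ are $r_i=Pp_i$ and $c_j=\langle p_{ij}\rangle$. The *benchmark* for student $i$ is $r_i$.

A fixed answer sheet is a table with entries in $\{0,1\}$. A grading rule sees only the *exam result graph*, which for $j\in S_i$ has an edge $i\to j$ if $w_{ij}=1$ and an edge $j\to i$ otherwise. We use the expected average criteria of Chen et al.

**Definition 2 (Ex-post Bias and Error).**
$$
\mathrm{Bias}(\mathrm{alg})=\mathbb E_G\langle(\mathbb E_w[\mathrm{alg}_i]-r_i)^2\rangle,\qquad
\mathrm{Err}(\mathrm{alg})=\mathbb E_{G,w}\langle(\mathrm{alg}_i-r_i)^2\rangle .
$$
We write $\mathrm{Bias}_i$ and $\mathrm{Err}_i$ for the terms belonging to student $i$.

**Definition 3 (BTL and Aligned Tables).** A *BTL table* is a table $f(a_i-b_j)$ or a limit of such tables. A table is *aligned* if all its rows are nonincreasing along one common order of the questions.

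Every BTL table is aligned, since there are finitely many orders.

**Definition 4 (BTL Fit).** The *BTL fit* $q$ of $p$ is the BTL table with the same margins as $p$.

Theorem 5 shows that $q$ is well defined. Throughout, $\sigma_i^2=P(p_i(1-p_i))$, $\sigma^2=\langle\sigma_i^2\rangle$, and
$$
\kappa=\frac{m-d}{m-1},\qquad \varepsilon^2=\frac1d+\frac m{nd}.
$$

**Example 2.1 (Difference Grades).** Fix a table $g$ with row means $r_i$, and put $\mathrm{dif}^g_i=Pg_i+P_i(w_i-g_i)$. Then $\mathrm{dif}^g_i-r_i=\nu_i(p_i-g_i)+P_i(w_i-p_i)$. The variance formula for sampling without replacement gives
$$
\mathrm{Bias}_i(\mathrm{dif}^g)=\frac{\kappa\|p_i-g_i\|_2^2}{d},\qquad
\mathrm{Err}_i(\mathrm{dif}^g)=\frac{\sigma_i^2+\kappa\|p_i-g_i\|_2^2}{d}. \tag{1}
$$
Simple averaging, $\mathrm{avg}_i=P_iw_i$, is the case where $g$ is the table $r$ with constant rows.

## 3 Method

### 3.1 Likelihood Rule

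Order the strongly connected components of the exam result graph so that every edge between components points from a higher one to a lower one. Any such order may be used. Define a prediction table $h$ as follows.

**Same Component.** Within a component, the maximum likelihood merits $a^*,b^*$ exist and are unique up to a shift (Zermelo, 1929; Ford, 1957). Set $h_{ij}=f(a_i^*-b_j^*)$.

**Different Components.** Set $h_{ij}=1$ if the component of $i$ is higher than that of $j$, and $h_{ij}=0$ otherwise.

The grade is $\mathrm{mle}_i=Ph_i$. We use two properties of $h$. First, it is a BTL table, as one sees by shifting the merits of the components infinitely far apart. Second,
$$
\sum_{j\in S_i}(w_{ij}-h_{ij})=0\quad\text{for all }i,\qquad
\sum_{i:\,j\in S_i}(w_{ij}-h_{ij})=0\quad\text{for all }j. \tag{2}
$$
Indeed, edges between components have $h_{ij}=w_{ij}$, and the remaining terms are the likelihood equations.

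By (2), replacing $h_{ij}$ with $w_{ij}$ on the assigned questions leaves the grade unchanged. So this rule agrees with that of Chen et al. for every student who has no incomparable question. In particular, they agree whenever the result graph is strongly connected.

### 3.2 Band Rule

To grade student $i$, let $\hat c_j$ be the success rate on question $j$ among the *other* students who received it, or 0 if there are none. Sort the questions by $\hat c_j$, breaking ties by index. Cut the list into $\lceil\sqrt d\rceil$ consecutive bands whose sizes differ by at most one. If $S_i$ meets every band, set
$$
\mathrm{band}_i=\sum_{B}P(B)\cdot(\text{average of }w_{ij}\text{ over }j\in S_i\cap B).
$$
Otherwise, set $\mathrm{band}_i=\mathrm{avg}_i$.

## 4 Theory

### 4.1 Existence and Uniqueness of the BTL Fit

**Theorem 5.** Every table $p$ has exactly one BTL fit $q$. It depends continuously on $p$, and it has finite merits if $p\in(0,1)^{n\times m}$.

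The proof rests on the fact that margins control a BTL table, however extreme its merits are.

**Lemma 6 (Stability).** Let $h,q$ be BTL tables. Let $\Delta$ be the mean absolute difference of their row means plus that of their column means. Then $\|h-q\|_1\le\sqrt{8\Delta}$.

*Proof.* By continuity, assume $q_{ij}=f(a_i-b_j)$ and $h_{ij}=f(a_i+x_i-b_j-y_j)$. List students and questions together in decreasing order of their values $x_i$ and $y_j$. Let $U$ be an initial segment of the list. Since $h_{ij}-q_{ij}$ has the sign of $x_i-y_j$,
$$
\frac1{nm}\sum_{(i,j)\text{ separated by }U}|h_{ij}-q_{ij}|
=\frac1{nm}\sum_{i,j}(h_{ij}-q_{ij})(1_U(i)-1_U(j))\le\Delta .
$$
Fix $\lambda>0$. Cut the list just before and just after every $\lceil m/\lambda\rceil$-th question. This makes at most $2\lambda$ cuts, and each student remains unseparated from fewer than $m/\lambda$ questions. Hence $\|h-q\|_1\le2\lambda\Delta+1/\lambda$. Optimize over $\lambda$. ∎

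*Proof of Theorem 5.* If $p\in(0,1)^{n\times m}$, the function
$$
\sum_{i,j}\left[p_{ij}\log f(a_i-b_j)+(1-p_{ij})\log f(b_j-a_i)\right]
$$
tends to $-\infty$ as $\max|a_i-b_j|\to\infty$. It therefore has a maximizer, whose first-order conditions say that the margins agree. Existence for other $p$ follows by compactness. Lemma 6 gives uniqueness and continuity. ∎

### 4.2 Accuracy on Every Table

**Theorem 7 (Model-Free Accuracy).** For all $n,m,d$,
$$
\mathbb E_G\max_w\,\langle(\mathrm{mle}_i-\mathrm{avg}_i)^2\rangle\le C\varepsilon^2 .
$$
Consequently, $\mathrm{Err}(\mathrm{mle})\le C\varepsilon^2$ for every table.

The first bound holds even if the class chooses its answers jointly after seeing $G$.

By (2), $\mathrm{mle}_i-\mathrm{avg}_i=-\nu_ih_i$. This is small if $S_i$ is evenly spread along the order that aligns $h$. That order depends on the data, so we show by dyadic chaining that every order works for most students.

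**Definition of Notations.** Let $\pi$ be an order of the questions, and let $1\le k\le\log_2m$.

- $D_i(\pi)$ is the maximum of $|\nu_iA|$ over prefixes $A$ of $\pi$.
- The *level-$k$ blocks* are obtained by cutting $\pi$ after the positions $\lfloor lm/2^k\rfloor$. The levels are nested, and each level-$k$ block has $2^{-k-1}\le P(B)\le2^{1-k}$. As $\pi$ varies, at most $2^{km}$ level-$k$ partitions arise.
- $Z_{ik}(\pi)$ is the maximum of $|\nu_iB|$ over level-$k$ blocks, and $T_{ik}=dZ_{ik}^2/(2^{1-k}+Z_{ik})$.

If $x\in[0,1]^m$ is nonincreasing along $\pi$, then $x=\int_0^11\{x>t\}\,dt$ is a mixture of prefixes. Hence
$$
|\nu_ix|\le D_i(\pi). \tag{3}
$$

We use Hoeffding's comparison (1963, Theorem 4): a convex function of a sample sum has no larger expectation without replacement than with replacement. In particular, the Chernoff and Bernstein bounds apply to $S_i$.

**Lemma 8 (Deviations).**

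(a) Fix $x\in[-1,1]^m$ and $v\ge\|x\|_2^2$. Let $T=d(\nu_ix)^2/(v+|\nu_ix|)$, with $0/0=0$. Then $\mathbb Ee^{T/4}\le3$ and $|\nu_ix|\le\sqrt{vT/d}+T/d$.

(b) Suppose that for each of $N$ indices $\theta$, the variables $X_1(\theta),\dots,X_n(\theta)$ are independent with $\mathbb Ee^{X_i(\theta)/4}\le A$. Then $\mathbb E\max_\theta\langle X_i(\theta)\rangle\le4\log A+4(\log N)/n$.

*Proof.* Bernstein's inequality gives $\Pr[T\ge t]\le2e^{-t/2}$, and integration gives the first claim of (a). The second follows by solving a quadratic. For (b), Jensen's inequality gives
$$
\exp\Big(\tfrac n4\,\mathbb E\max_\theta\langle X_i(\theta)\rangle\Big)\le\sum_\theta\prod_i\mathbb Ee^{X_i(\theta)/4}\le NA^n.\qquad∎
$$

Summing over blocks gives $\mathbb Ee^{T_{ik}/4}\le3\cdot2^k$. Since $T_{ik}$ depends on $\pi$ only through its level-$k$ partition, Lemma 8 yields
$$
\mathbb E\max_\pi\langle T_{ik}\rangle\le Ckd\varepsilon^2,\qquad
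Z_{ik}\le\sqrt{2^{1-k}T_{ik}/d}+T_{ik}/d. \tag{4}
$$

**Lemma 9 (Discrepancy Under All Orders).** There is an absolute constant $C_0$ such that, for all $M\ge1$,
$$
\mathbb E\max_\pi\big\langle(dD_i(\pi)^2-C_0M)_+\big\rangle\le C(e^{-M}+m/n).
$$
In particular, $\mathbb E\max_\pi\langle D_i(\pi)^2\rangle\le C\varepsilon^2$.

*Proof.* We first show the deterministic bound
$$
dD_i^2\le64+432\sum_k2^{-k/2}T_{ik}. \tag{5}
$$
Put $t=D_i$. The bound is clear if $t\le8/m$. Otherwise choose $\ell$ with $t/8<2^{-\ell}\le t/4$, so that $2^\ell<m$. Any prefix $A$ lies between consecutive prefixes $A^-\subseteq A^+$ formed from level-$\ell$ blocks. Since $P_i$ is a nonnegative measure,
$$
\nu_iA^--2^{1-\ell}\le\nu_iA\le\nu_iA^++2^{1-\ell}.
$$
So some proper prefix formed from level-$\ell$ blocks has $|\nu_i|\ge t/2$. It is a disjoint union of at most one block from each level $1,\dots,\ell$. Because $\sum_{k\ge1}2^{-k/4}<6$, some $k\le\ell$ has $Z_{ik}\ge z:=t2^{-k/4}/12$. Also $z\le2^{-k}$, so
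$$
T_{ik}\ge\frac{dz^2}{3\cdot2^{-k}}=\frac{dt^22^{k/2}}{432}.
$$
This proves (5).

Now let $X_{ik}=(T_{ik}-4k-4M)_+$. Then $\mathbb Ee^{X_{ik}/4}\le1+3e^{-M}$, and Lemma 8(b) gives $\mathbb E\max_\pi\langle X_{ik}\rangle\le12e^{-M}+4km/n$. By (5), $dD_i^2\le C_0M+432\sum_k2^{-k/2}X_{ik}$. Summing over $k$ proves the first claim, and $M=1$ gives the second. ∎

*Proof of Theorem 7.* For any answers, let $\pi$ align $h$. By (2) and (3), $|\mathrm{mle}_i-\mathrm{avg}_i|\le D_i(\pi)$. Apply Lemma 9, and use $\mathrm{Err}(\mathrm{avg})\le1/d$ for the consequence. ∎

### 4.3 First-Order Behavior of the Grades

**Theorem 10 (Uniform Expansion).** Let $R_i=\mathrm{mle}_i-\mathrm{dif}^q_i$. For all $n,m,d$ and every table,
$$
\text{(a)}\quad\mathbb E\langle|R_i|\rangle\le C\varepsilon^{10/9},\qquad\qquad
\text{(b)}\quad d\,\mathbb E\langle R_i^2\rangle\le C\left(d^{-1/20}+\frac mn\right).
$$

Part (a) makes the remainder $o(d^{-1/2})$ for a typical student when $d\to\infty$ and $m/n=o(d^{1/10})$. This allows banks larger than the class. The term $m/n$ in (b) cannot be removed (Section 5.2).

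By (2), $R_i=-\nu_i(h_i-q_i)$. We first show that $h$ is close to $q$. We then show that this closeness makes $\nu_i(h_i-q_i)$ small, although $h$ depends on $S_i$.

**Lemma 11 (Consistency of the Predictions).** $\mathbb E\|h-q\|_1\le C\sqrt\varepsilon$.

*Proof.* By Lemma 6 and Jensen's inequality, it suffices to show $\mathbb E\Delta\le C\varepsilon$. Theorem 7 handles the row means.

For the columns, let $\tilde c_j$ be $m/(nd)$ times the number of correct answers to question $j$. It has mean $c_j$ and variance at most $m/(nd)$, so $\mathbb E\|\tilde c-c\|_1\le\varepsilon$. For any set $J$ of questions, the column equations in (2) give
$$
\frac1m\sum_{j\in J}\big(\tilde c_j-\langle h_{ij}\rangle\big)=\langle\nu_i(h_i1_J)\rangle .
$$
The table with rows $h_i1_J$ is aligned: move the questions outside $J$ to the end of the order. By (3), the right side is at most $\max_\pi\langle D_i(\pi)\rangle$ in absolute value. Take $J$ to be the set of positive terms, and then its complement. The column means of $h$ are thus within $2\max_\pi\langle D_i(\pi)\rangle$ of $\tilde c$ in $\|\cdot\|_1$. Lemma 9 finishes the proof. ∎

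*Proof of Theorem 10.* (a) Since $|R_i|\le2$, we may assume that $\varepsilon$ is small. Choose $K=2^k$ and $\ell$ with
$$
\varepsilon^{-1/4}\le K<2\varepsilon^{-1/4},\qquad 2^\ell\le\varepsilon^{-2}<2^{\ell+1}.
$$
Then $1\le k<\ell\le\log_2m$. Let $\pi$ align $h$, and let $\Pi$ average a vector over each level-$k$ block of $\pi$. Put $\eta_i=\|h_i-q_i\|_1\le1$, and split
$$
h_i-q_i=(h_i-\Pi h_i)+\Pi(h_i-q_i)+(\Pi q_i-q_i).
$$

*First term.* Let $A$ be a prefix. Either $1_A=\Pi1_A$, or $A$ ends strictly inside a level-$k$ block $B$, and then $1_A-\Pi1_A=1_{A\cap B}-\lambda1_B$ with $0\le\lambda\le1$. The set $A\cap B$ consists of at most one block from each level $k+1,\dots,\ell$, together with part of one level-$\ell$ block. That part has $|\nu_i|\le Z_{i\ell}+2^{1-\ell}$. As $h_i$ is a mixture of prefixes,
$$
|\nu_i(h_i-\Pi h_i)|\le2\sum_{s=k}^\ell Z_{is}+2^{1-\ell}.
$$
By (4), the expected average of this is at most $C(\varepsilon\sqrt{k/K}+\ell^2\varepsilon^2)$.

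*Second term.* Each level-$k$ block has $P(B)\ge1/(2K)$, so $|\nu_i\Pi(h_i-q_i)|\le2K\eta_iZ_{ik}$. By (4), Cauchy-Schwarz and Lemma 11, the expected average is at most $C(\varepsilon^{5/4}\sqrt{kK}+kK\varepsilon^2)$.

*Third term.* The vector $x_i=\Pi q_i-q_i$ is determined by the level-$k$ partition. For each possible partition, define $T_i'$ as in Lemma 8(a), with $x=x_i$ and $v=\|x_i\|_1$. Lemma 8(b) gives $\mathbb E\max\langle T_i'\rangle\le Ckd\varepsilon^2$, where the maximum is over partitions. For the realized partition, monotonicity gives $\|h_i-\Pi h_i\|_1\le2/K$, and so $\|x_i\|_1\le2\eta_i+2/K$. By Lemma 8(a), Cauchy-Schwarz and Lemma 11,
$$
\mathbb E\langle|\nu_ix_i|\rangle\le C\Big(\varepsilon\sqrt{k(\sqrt\varepsilon+1/K)}+k\varepsilon^2\Big).
$$

Each of the three bounds is at most $C\varepsilon^{9/8}\sqrt{\log(1/\varepsilon)}\le C\varepsilon^{10/9}$.

(b) Let $\pi'$ align $q$. By (3), $R_i^2\le2D_i(\pi)^2+2D_i(\pi')^2$. If $m>n$, Lemma 9 gives the claim directly. If $m\le n$, use $X^2\le aX+(X^2-a^2)_+$ with $X=\sqrt d\,|R_i|$ and $a^2=4C_0M$. Part (a) and Lemma 9 give
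$$
d\,\mathbb E\langle R_i^2\rangle\le C\big(\sqrt M\,d^{-1/18}+e^{-M}+m/n\big).
$$
Take $M=1+\log d$. ∎

**Corollary 12 (Bias and Error).** Let $\delta^2=d^{-1/20}+m/n$. For every table,
$$
\Big|\sqrt{d\,\mathrm{Bias}(\mathrm{mle})}-\sqrt\kappa\,\|p-q\|_2\Big|\le C\delta,\qquad
\Big|\sqrt{d\,\mathrm{Err}(\mathrm{mle})}-\sqrt{\sigma^2+\kappa\|p-q\|_2^2}\Big|\le C\delta .
$$

*Proof.* Combine (1) and Theorem 10(b) by the triangle inequality. For the bias, also use $(\mathbb E_wR_i)^2\le\mathbb E_wR_i^2$. ∎

Suppose $\delta\to0$ and $d\le m/2$. Then the bias is $o(1/d)$ *if and only if* the distance from $p$ to the set of BTL tables tends to zero. Indeed, by Lemma 6, any BTL table close to $p$ is close to $q$.

### 4.4 Comparison with Simple Averaging

Let $\mathrm{Br}(g)=\sigma^2+\|p-g\|_2^2$ be the Brier score of $g$, that is, the mean of $\mathbb E(w_{ij}-g_{ij})^2$ over all entries. Note that $\mathrm{Br}(r)=\langle r_i(1-r_i)\rangle$. The fit $q$ minimizes logarithmic loss, so it need not improve on $r$ in squared loss. The next theorem limits the damage.

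**Theorem 13 (Cost of a Wrong Model).** For every table, $\mathrm{Br}(q)\le1/4$ and $\mathrm{Br}(q)\le2\,\mathrm{Br}(r)$.

*Proof.* Since the margins agree, $p-q$ is orthogonal to every table of the form $x_i+y_j$. We use this once for each inequality.

*First inequality.* For $0<s<1$,
$$
s^2+\frac s2\log\frac{1-s}s\le\frac14. \tag{6}
$$
To see this, let $\psi(s)=\frac1{4s}-s-\frac12\log\frac{1-s}s$. Then $\psi(1/2)=0$ and
$$
\psi'(s)=\frac{(2s-1)(2s^2-s+1)}{4s^2(1-s)},
$$
so $\psi\ge0$.

By Theorem 5, we may assume $q_{ij}=f(a_i-b_j)$ with finite merits. For either value of $w_{ij}$, taking $s=|w_{ij}-q_{ij}|$ in (6) gives
$$
(w_{ij}-q_{ij})^2+\tfrac12(w_{ij}-q_{ij})(a_i-b_j)\le\tfrac14 .
$$
Take expectations and average over the entries. The second term vanishes by orthogonality.

*Second inequality.* Assign the questions to equal consecutive subintervals of $[0,1)$, in an order that makes every $q_i$ nondecreasing. Rows then become step functions of $t\in[0,1)$. We claim that, for each $i$,
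$$
\int(p_i-2p_iq_i+q_i^2)\,dt+2\int(p_i-q_i)\,t\,dt\le2r_i(1-r_i). \tag{7}
$$
Averaging (7) over $i$ proves the result, because the second integral averages to zero.

Let $z(t)=t-q_i(t)$, so that $\int z=\frac12-r_i$. With $t$ uniform on $[0,1)$, the left side of (7) equals
$$
r_i+\int z^2-\frac13+2\int p_iz
=r_i(1-r_i)+\Big(\mathrm{Var}(z)-\frac1{12}\Big)+2\,\mathrm{Cov}(p_i,z). \tag{8}
$$
View $z$ as a function on the circle. It has slope 1 between jumps. All jumps are downward, including the one from $1$ to $0$, because $z(1^-)\ge0\ge z(0)$. Hence $z$ passes with slope 1 through every level strictly between its infimum and supremum. For any $\alpha<\beta$ in that range, the set $\{\alpha<z<\beta\}$ therefore has measure at least $\beta-\alpha$. So the increasing rearrangement $\zeta$ of $z$ is 1-Lipschitz. It follows that
$$
\mathrm{Var}(z)=\frac12\iint(\zeta(s)-\zeta(t))^2\,ds\,dt\le\frac1{12}.
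$$
Since $0\le p_i\le1$ and $\int p_i=r_i$, we also have
$$
\mathrm{Cov}(p_i,z)\le\int_{1-r_i}^1\zeta-r_i\int_0^1\zeta
=\int_{1-r_i}^1\int_0^{1-r_i}(\zeta(s)-\zeta(t))\,dt\,ds\le\frac{r_i(1-r_i)}2 .
$$
Substituting these bounds into (8) gives (7). ∎

**Corollary 14 (Minimax Optimality).** Suppose $d\to\infty$ and $m/n\to0$. Uniformly over tables,
$$
\mathrm{Err}(\mathrm{mle})\le\min\Big\{\frac1{4d},\ 2\,\mathrm{Err}(\mathrm{avg})\Big\}+o(1/d).
$$
Moreover, for all $n,m,d$, every grading rule has error at least $1/(4(1+\sqrt d)^2)$ on some BTL table.

*Proof.* We have $\sigma^2+\kappa\|p-g\|_2^2=(1-\kappa)\sigma^2+\kappa\,\mathrm{Br}(g)$ and $\sigma^2\le1/4$. The upper bound follows from (1), Corollary 12 and Theorem 13.

For the lower bound, give the students constant rows with independent $\mathrm{Beta}(\sqrt d/2,\sqrt d/2)$ values. Only a student's own $d$ answers carry information about her benchmark. The Bayes risk of this binomial problem is $1/(4(1+\sqrt d)^2)$ (Hodges and Lehmann, 1950). ∎

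### 4.5 Analysis of the Band Rule

**Theorem 15.** For all $n,m,d$ and every table, the following hold.

(a) For every student, $\mathrm{Bias}_i(\mathrm{band})\le\mathrm{Bias}_i(\mathrm{avg})+Cd^{-5/4}$, and likewise for $\mathrm{Err}_i$.

(b) Let $\rho=d^{-1/4}+(m/(nd))^{1/3}$. For every aligned table $g$ with the same column means as $p$,
$$
\mathrm{Bias}(\mathrm{band})\le\frac{\kappa\|p-g\|_2^2+C\rho}d,\qquad
\mathrm{Err}(\mathrm{band})\le\frac{\sigma^2+\kappa\|p-g\|_2^2+C\rho}d .
$$

Taking $g=q$ matches the leading terms of Corollary 12. If $p$ is aligned, taking $g=p$ gives bias $O(\rho/d)$. This covers every increasing link function, including links that allow for guessing.

*Proof.* Fix $i$ and condition on the other students' questions and answers. Let $K=\lceil\sqrt d\rceil$, and let $\Pi_i$ average over the bands. Each band has $1/(2K)\le P(B)\le2/K$. Put $\xi_i=r_i+P_i(w_i-\Pi_ip_i)$.

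Let $d_B=|S_i\cap B|$, and let $H$ be the event that $d_B\ge dP(B)/2$ for all bands. By the Chernoff bound, $H$ fails with probability at most $Ke^{-d/(16K)}$. On $H$, let $e_B$ be the average of $w_i-\Pi_ip_i$ over $S_i\cap B$. Then
$$
\mathrm{band}_i-\xi_i=-\sum_B\nu_i(B)\,e_B .
$$
Given the counts $d_B$, the $e_B$ are independent and centered, with variance at most $1/(4d_B)$. Also $\mathbb E\nu_i(B)^2\le P(B)/d$, and $|\mathrm{band}_i-\xi_i|\le2$ always. Therefore
$$
\mathbb E(\mathrm{band}_i-\xi_i)^2\le\frac K{2d^2}+4Ke^{-d/(16K)}\le Cd^{-3/2}.
$$
Apply (1) to $\xi_i$ and remove the conditioning, using Jensen's inequality for the bias. The triangle inequality then gives
$$
\mathrm{Bias}_i(\mathrm{band})\le\frac{\kappa\,\mathbb E\|p_i-\Pi_ip_i\|_2^2}d+Cd^{-5/4}, \tag{9}
$$
and the same bound for $\mathrm{Err}_i$ with $\sigma_i^2/d$ added. Since $\Pi_i$ is an orthogonal projection that fixes constants, (a) follows.

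For (b), the columns of $g$ are ordered entrywise and have means $c_j$. So $g_{ij}=\phi_i(c_j)$ for nondecreasing functions $\phi_i$. Extend these by linear interpolation, with value 0 on $(-\infty,0]$ and value 1 on $[1,\infty)$. Then $\langle\phi_i(t)\rangle=t$ on $[0,1]$.

Let $X$ and $Y$ be $m/(nd)$ times the numbers of students other than $i$ who solved and who received question $j$, respectively. Then $X=\hat c_jY$, so $|\hat c_j-c_j|\le|X-c_j|+|Y-1|$. Both variables have variance at most $m/(nd)$, and their means are within $1/n$ of $c_j$ and of 1. Hence $\mathbb E(\hat c_j-c_j)^2\le8m/(nd)$.

The vector $\phi_i(\hat c)$ is monotone along the order used for student $i$. So $y_i=\Pi_i\phi_i(\hat c)$ is within $2/K$ of it in $\|\cdot\|_1$. For any $\gamma>0$,
$$
|\phi_i(\hat c_j)-g_{ij}|\le\phi_i(c_j+\gamma)-\phi_i(c_j-\gamma)+1\{|\hat c_j-c_j|>\gamma\}.
$$
Averaging and taking $\gamma=(m/(nd))^{1/3}$ gives
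$$
\mathbb E\langle\|y_i-g_i\|_1\rangle\le\frac2K+2\gamma+\frac{8m}{nd\gamma^2}\le C\rho .
$$
Finally, $\|p_i-\Pi_ip_i\|_2^2\le\|p_i-y_i\|_2^2\le\|p_i-g_i\|_2^2+2\|y_i-g_i\|_1$. Insert this into (9) and its counterpart for the error. ∎

## 5 Hard Instances

### 5.1 Tables on Which Simple Averaging Wins

**Theorem 16.** There are sequences of tables, with $d\to\infty$ and $m/n\to0$, along which

(a) $\liminf\mathrm{Err}(\mathrm{mle})/\mathrm{Err}(\mathrm{avg})\ge5/4$;

(b) $\mathrm{Bias}(\mathrm{mle})/\mathrm{Bias}(\mathrm{avg})\to\infty$, although the tables are aligned.

*Proof.* Copying all students equally often, and all questions equally often, preserves $\sigma^2$, $\|p-q\|_2$ and $\|p-r\|_2$. For a fixed base table, we can thus let $d\to\infty$, $\kappa\to1$ and $m/n\to0$. By (1), Corollary 12 and a diagonal argument, it suffices to find base tables with suitable values of $\mathrm{Br}(q)/\mathrm{Br}(r)$ and $\|p-q\|_2^2/\|p-r\|_2^2$.

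(a) Take student types $k=1,\dots,L+1$ and question types $l=0,\dots,L$. Set
$$
x_k=3^{-k}\ \ (k\le L),\qquad x_{L+1}=3^{-L}/2,\qquad y_0=3/2,\qquad y_l=3^l\ \ (l\ge1).
$$
For a large integer $M$, let the sizes of the types be proportional to $x_kM^k$ and $y_lM^{-l}$. Cell $(k,l)$ then has size proportional to $A_{kl}=x_ky_lM^{k-l}/3$. Let $q$ be the BTL table with odds $q_{kl}/(1-q_{kl})=3M^{l-k}$. As $M\to\infty$,
$$
A_{kl}q_{kl}=x_ky_l(1-q_{kl})\ \longrightarrow\ \mu_{kl}:=\begin{cases}x_ky_l&l<k,\\1/4&l=k,\\0&l>k.\end{cases}
$$
We have $\sum_{l<k}y_l=3^k/2$ and $\sum_{k>l}x_k=3^{-l}/2$, so every row and column of $\mu$ sums to $3/4$. The same is true of $\mu'_{kl}=\frac34\cdot1\{l=k-1\}$. Fix $\gamma\in(0,1/2)$ and put
$$
p_{kl}=q_{kl}+(1-\gamma)\frac{\mu'_{kl}-\mu_{kl}}{A_{kl}}.
$$
This has the same margins as $q$. It is also a table when $M$ is large:

- For $l>k$, it equals $q_{kl}$.
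- For $l=k$, it equals $3\gamma/4$.
- For $l<k$, the product $A_{kl}p_{kl}$ has a finite positive limit, while $A_{kl}\to\infty$.

Now $\sum A_{kl}p_{kl}\to3(L+1)/4$. In the sum $\sum A_{kl}(q_{kl}^2-2p_{kl}q_{kl})$, the off-diagonal terms tend to zero, and each of the $L$ diagonal terms equals $3(1-2\gamma)/16$. Since $\mathrm{Br}(r)$ is at most the mean of $p$,
$$
\liminf_{M\to\infty}\frac{\mathrm{Br}(q)}{\mathrm{Br}(r)}\ge1+\frac{(1-2\gamma)L}{4(L+1)}.
$$
Let $\gamma\to0$ and $L\to\infty$.

(b) Take $N$ students with abilities $a_i$, and two questions with difficulties $-\beta$ and $\beta$. Write the BTL rows as $q_i=(r_i+s_i,\,r_i-s_i)$. Let $\bar s=\langle s_i\rangle$ and $p_i=(r_i+\bar s,\,r_i-\bar s)$. For small $\beta$, this is an aligned table with BTL fit $q$. As $\beta\to0$,
$$
\frac{\|p-q\|_2^2}{\|p-r\|_2^2}=\frac{\langle s_i^2\rangle}{\bar s^2}-1\ \longrightarrow\ \frac{\langle f'(a_i)^2\rangle}{\langle f'(a_i)\rangle^2}-1 .
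$$
If $a_1=0$ and the other abilities tend to $-\infty$, the right side tends to $N-1$. ∎

### 5.2 The Effect of the Bank Size

**Theorem 17.** There is an absolute constant $d_0$ such that, if $d\ge d_0$ and $16d\le m\le nd$, then some BTL table has $\mathrm{Err}(\mathrm{mle})\ge cm/(nd)$. This holds however the topological order is chosen.

Together with Theorem 7 and Corollary 14, this shows that the rule's worst-case error in this range is $\Theta(1/d+m/(nd))$.

*Proof.* Let $N=\lfloor m/(16d)\rfloor\ge m/(32d)$. Take $N$ strong students with constant row $3/4$ and $N$ weak students with constant row $1/4$. All other students have constant row 1.

The strong and weak students receive at most $m/8$ questions in total. Every other question has no outgoing edge, so it forms its own component.

Call a strong student $i$ and a weak student $i'$ an *upset* if $i'$ solves a question that $i$ misses. In that case the component of $i'$ is at least as high as that of $i$. So $h_{i'j}\ge h_{ij}$ on at least $7m/8$ questions, and $\mathrm{mle}_i-\mathrm{mle}_{i'}\le1/8$. One of the two grades is therefore off by at least $3/16$.

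Fix a set $U$ of at least $N/2$ strong students and a set $V$ of at least $N/2$ weak students. Reveal the questions and answers of $V$ one at a time. Each step yields a new, correctly answered question with conditional probability at least $7/32$. Except with probability $e^{-cNd}$, the set $J$ of questions solved by $V$ thus has $|J|\ge Nd/16\ge m/512$.

Given such a $J$, Hoeffding's comparison shows that each student in $U$ misses no question of $J$ with probability at most $(1-|J|/(4m))^d\le e^{-d/2048}$. These events are independent. So $U\times V$ contains no upset with probability at most $2e^{-cNd}$.

There are at most $4^N$ pairs $(U,V)$. If $d_0$ is large, then with probability at least $1/2$ all of them contain an upset. On that event, at least $N/2$ grades are off by at least $3/16$, since otherwise the remaining students would form a pair with no upset. Hence $\mathrm{Err}(\mathrm{mle})\ge cN/n$. ∎

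On this table, $\mathrm{Err}(\mathrm{dif}^q)=\sigma^2/d\le m/(nd^2)$, so the term $m/n$ in Theorem 10(b) is necessary. The proof also shows that the *largest* error in the class need not tend to zero. This is why our guarantees for the likelihood rule average over students.

### 5.3 The Effect of Incomparable Components

**Theorem 18.** Consider the BTL table of the illustrative example, with $d\to\infty$, $d/m\to0$ and $n\ge m$. The error of the original algorithm of Chen et al. tends to $1/9$, while $\mathrm{Err}(\mathrm{mle})=O(1/d)$.

*Proof.* The result graph is acyclic. So the original grade of a student is $X/(X+Y)$, where $X$ counts the questions she reaches and $Y$ counts those that reach her.

Consider a strong student. Hard questions have no incoming edges, so $Y\le d$. With probability tending to 1, she receives a medium question $j$. The number of weak students who receive $j$ is binomial with mean at least $d/2$. For any fixed $t$, the first $t$ of them receive $(1+o(1))td/3$ distinct easy questions with probability tending to 1, because $d\to\infty$ and $d/m\to0$. She reaches all of these questions.

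Hence $X/d\to\infty$ in probability. Her grade tends to 1, while her benchmark is $2/3$. By symmetry, a weak student's grade tends to 0, while her benchmark is $1/3$. The bound for the likelihood rule is Theorem 7. ∎

The error of a fixed rule is continuous in $p$, so Theorems 17 and 18 also hold for tables with finite merits.

## 6 Conclusions

Once incomparable components are ordered consistently, likelihood grading is accurate on every answer sheet, provided $d$ and $nd/m$ are large. In a large class it is asymptotically minimax, and its leading error term is within a factor of two of simple averaging. For exams that use at most half the bank, it removes the leading ex-post bias exactly when the table is close to the model. The band rule removes that bias for all aligned tables, and it is easy to explain to students.

Two questions remain open. We have placed the best factor in Theorem 13 in $[5/4,2]$ without determining it. Also, our remainder bounds decay too slowly to give numerical advice for small classes, and we do not know the optimal exponents in Theorem 10.

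## References

- A. Barvinok (2010). On the number of matrices and a random matrix with prescribed row and column sums and 0-1 entries. arXiv:0806.1480.
- H. Bong and A. Rinaldo (2022). Generalized results for the existence and consistency of the MLE in the Bradley-Terry-Luce model. arXiv:2110.11487.
- F. J. Breidt and J. D. Opsomer (2008). Endogenous post-stratification in surveys: classifying with a sample-fitted model. *Ann. Statist.* 36.
- J. Chen, J. Hartline and O. Zoeter (2023). Fair grading algorithms for randomized exams. arXiv:2304.06254.
- Y. Chen, C. Li, J. Ouyang and G. Xu (2023). Statistical inference for noisy incomplete binary matrix. *J. Mach. Learn. Res.* 24.
- P. L. Cohen and C. B. Fogarty (2024). No-harm calibration for generalized Oaxaca-Blinder estimators. *Biometrika* 111.
- D. Firth and K. E. Bennett (1998). Robust models in probability sampling. *J. R. Stat. Soc. B* 60.
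- L. R. Ford (1957). Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly* 64.
- R. Han, Y. Luo and Y. Xu (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
- R. Han, R. Ye, C. Tan and K. Chen (2020). Asymptotic theory of sparse Bradley-Terry model. *Ann. Appl. Probab.* 30.
- H. Helm, A. Ghosh, B. Johnson and C. Priebe (2026). Benchmark prediction with sparse and unpaired cached responses. arXiv:2611.03614.
- J. L. Hodges and E. L. Lehmann (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* 21.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- H. Lyu and S. Mukherjee (2024). Large random matrices with given margins. arXiv:2407.14942.
- C.-E. Särndal, B. Swensson and J. Wretman (1992). *Model Assisted Survey Sampling.* Springer.
- Y. Yang and C. Ma (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.
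- Y. Yang and C. Ma (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
- E. Zermelo (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29.
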